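# Minimizing Fixed-Rank Quasi-Concave Functions over 0-1 Knapsack Sets of Unary Size N in Time N^{O((log log N)²)}

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact minimization of a quasi-concave function of $k$ linear forms over the 0-1 solutions of a knapsack constraint with integer weights. Let $N$ bound the number of items and their total absolute weight; the linear forms are unrestricted. For fixed $k$, we prove that every $k$-dimensional projection of the convex hull of the solutions has $N^{O((\log\log N)^2)}$ vertices. Given an oracle that compares function values, a minimizer can be found within the same time bound, times a polynomial in the input length. The bound inherited from parametric shortest paths has an exponent of order $\log N$.

As a consequence, the 0-1 knapsack problem with one nondecreasing quasi-concave constraint on a fixed number of nonnegative linear forms can be approximated within $1-\epsilon$, without violating the constraint, in time $(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}$ times a polynomial. This covers chance-constrained knapsack with independent normal sizes and overflow probability below $1/2$.

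A positive power of $\log\log$ in the exponent is necessary already for $k=2$. This holds unconditionally for the number of vertices, and under the Exponential Time Hypothesis for both running times.

**Key words:** Quasi-concave programming; parametric knapsack; chance constraints; approximation schemes; VC-dimension.

## 1 Introduction

Goyal and Ravi [13] gave a fully polynomial time approximation scheme (FPTAS) for minimizing a class of low-rank quasi-concave functions over any 0-1 set on which linear functions can be minimized efficiently. Their algorithm searches for a linear objective that exposes a good extreme point. This paper asks what it costs to find the *best* extreme point when the 0-1 set is defined by a knapsack constraint. Exactness matters when the quasi-concave function is a constraint, since an error in its value then becomes an infeasibility.

**Definition 1.1** *A function $g$ on a convex set is* quasi-concave *if $g(\alpha y+(1-\alpha)y')\ge\min\{g(y),g(y')\}$ for all $y,y'$ in the set and all $\alpha\in[0,1]$. For such a $g$ and a matrix $A$ with $k$ rows, we say that $f(x)=g(Ax)$ has* rank at most $k$.

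**Definition 1.2** *For weights $w\in\mathbb Z^n$, an integer $W$ and a $k\times n$ matrix $A$, let*
$$\mathcal S_W=\{x\in\{0,1\}^n \mid w^Tx=W\},\qquad Q_W=\operatorname{conv}\{Ax\mid x\in\mathcal S_W\}.$$
*We call $Q_W$ a* shadow. *Let $V(w,A)$ be the number of vertices of $Q_W$, summed over all $W$.*

The vertices of shadows govern the following problems, among others.

1. Minimize a product $(a^Tx)(b^Tx)$ of nonnegative costs subject to a knapsack equation or inequality.
2. List optimal solutions of a knapsack problem for all values of a few parameters on which the profits depend linearly. This is the parametric knapsack problem; see the survey [22].
3. Maximize $p^Tx$ subject to $\mu^Tx+z\sqrt{v^Tx}\le C$, where $z>0$. This is the chance-constrained knapsack problem for independent normal sizes with means $\mu$ and variances $v$.

With unrestricted coefficients, a parametric 0-1 program can have $2^{n^{\Omega(1)}}$ breakpoints [4]. We therefore measure complexity by the unary size $N$ of the knapsack constraint. Linear optimization takes time polynomial in $N$, because it is a shortest path problem in an acyclic graph.

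Gusfield's bound for parametric shortest paths [14] then gives $V(w,A)\le N^{O(\log N)}$ for $k=2$. Nikolova et al. [23] used that bound to obtain exact quasi-polynomial algorithms for paths. We know of no better published bound for 0-1 knapsack sets. No argument that applies to all acyclic graphs can give one, since Gusfield's bound is tight [5, 21], even for planar graphs [11].

For the chance-constrained problem, Goyal and Ravi [12] gave a polynomial time approximation scheme whose exponent grows with $1/\epsilon$. Shabtai, Raz and Shavitt [24] obtained a fully polynomial running time by relaxing the chance constraint. The schemes of De [7] for other distributions also relax the overflow probability. The schemes of [13] and of Mittal and Schulz [20] approximate the value of the low-rank function, so they do not decide feasibility exactly either.

We prove three results. Write $\varphi(N)=\sqrt{\log\log N}/\log\log\log N$.

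* For $k+1\le\log N$, we have $V(w,A)\le N^{O(k(\log\log N)^2)}$. Quasi-concave functions of rank at most $k$ can be minimized exactly over knapsack sets within this time bound, times a polynomial (Theorem 2.7).
* For fixed $k$, nonnegative $A$ and nondecreasing quasi-concave $g$, the knapsack problem with constraint $g(Ax)\le C$ has an approximation scheme that always returns a feasible solution. Its running time is $(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}$ times a polynomial (Theorem 3.2).
* For $k=2$, a shadow can have $N^{\Omega(\varphi(N))}$ vertices. Under the Exponential Time Hypothesis, neither exponent above can be lowered to $o(\varphi)$ (Theorem 4.4).

Thus, for each fixed $k\ge2$, the worst-case number of vertices is $N^{(\log\log N)^{\Theta(1)}}$, with the inner exponent between $1/2-o(1)$ and $2$.

The upper bound is the main contribution. The lower bound is related to the $\tau$-conjecture for Newton polygons [18], because the generating polynomial of $\mathcal S_W$ is a sum of $O(N)$ products of binomials. That conjecture was recently disproved [27], and we claim no priority for superpolynomial growth. We give a self-contained construction because we need an explicit rate and an embedding of satisfiability.

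### 1.1 Model and Assumptions

Logarithms are to base two. The columns of $A$ are $a_1,\dots,a_n$, and $N$ is any integer with
$$N\ge\max\{n,\ \|w\|_1,\ 2^{k+1},\ 16\}.$$
The vertex bound allows real $A$. In algorithms all data are rational and written in binary, and $|I|$ is the input length. The function $g$ is accessed through an oracle that compares two of its values or, for a constraint, tests whether $g(y)\le C$. Exact minimization needs none of the monotonicity, growth and positivity conditions of [13]. It uses only the following standard consequence of Definition 1.1.

**Proposition 1.3** *A quasi-concave function on a polytope attains its minimum at a vertex.*

The Exponential Time Hypothesis (ETH) [17] is used only in Theorem 4.4. It implies that 3-SAT on $\nu$ variables cannot be decided deterministically in time $2^{o(\nu)}$.

The idea of the upper bound is as follows. An optimal 0-1 solution admits no improving exchange that uses each item once. We show that, apart from a small exceptional set of items, it admits no short improving exchange even if each item may be used many times. With large multiplicities, every small set of items supports an exchange. This forces the optimal solutions to have small VC-dimension away from their exceptional sets. A sampling argument then reduces counting solutions with $b$ items to counting solutions with $\sqrt b$ items.

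**Outline.** Section 2 proves the vertex bound and gives the exact algorithm. Section 3 treats several constraints and the approximation scheme. Section 4 proves the lower bounds.

## 2 Exact Algorithm

We identify 0-1 vectors with sets of items. The algorithm is the usual dynamic program, except that it stores a list of vertices in each state.

> **Input:** weights $w$ and a matrix $A$.
>
> 1. Set $\mathcal L_{0,0}=\{\emptyset\}$. All other lists are initially empty.
> 2. For $j=1,\dots,n$ and $W=-N,\dots,N$:
>    (a) Collect the sets in $\mathcal L_{j-1,W}$ and the sets $x\cup\{j\}$ with $x\in\mathcal L_{j-1,W-w_j}$.
>    (b) Use linear programming to find the vertices of the convex hull of their images under $A$. Store one set for each vertex in $\mathcal L_{j,W}$.
> 3. Return the lists $\mathcal L_{n,W}$.

Figure 1: **Algorithm $\mathcal A$ for Listing the Vertices of All Shadows**

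By induction, $\mathcal L_{j,W}$ represents the vertices of the shadow $Q_W$ for the first $j$ items. The running time is polynomial in $N$, $|I|$ and the length of the longest list. It remains to bound that length.

Fix $N$ and $\kappa=k+1$. An *instance* consists of at most $N$ items, integer weights with $\|w\|_1\le N$, and a linear space $\mathcal C$ of cost vectors of dimension at most $\kappa$. A set $x$ is *exposed* if some $c\in\mathcal C$, called a *witness*, makes $x$ strictly cheaper than every other set of the same weight. For real $b\ge1$, let $\Phi(b)$ be the largest number of exposed sets with at most $b$ items in any instance.

**Lemma 2.1**

1. *$V(w,A)\le\Phi(N)$.*
2. *If $x$ is exposed and $U$ is a set of items, then $x\cap U$ is exposed in the instance restricted to $U$.*
3. *At most $\Phi(b)$ exposed sets lie within Hamming distance $b$ of any given set $x^\circ$.*

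*Proof:* For part 1, let $\mathcal C$ be spanned by the rows of $A$ and the vector $(2,4,\dots,2^n)$. A vertex $y$ of $Q_W$ uniquely minimizes some linear function $\lambda$ over $Q_W$. Adding a small positive multiple of the extra vector to $A^T\lambda$ exposes a set of weight $W$ with image $y$.

For part 2, a competitor of $x\cap U$ extends to a competitor of $x$ by adding $x\setminus U$.

For part 3, negate the weights and costs of the items of $x^\circ$. The map $x\mapsto x\triangle x^\circ$ shifts weight and cost by amounts independent of $x$, so it takes exposed sets to exposed sets of the new instance. ■

We first count small exposed sets. The argument combines Gusfield's halving [14] with color coding [3]. Hashing a small support also gives $\log\log$ exponents in identity testing [10].

**Lemma 2.2** *For all $b\ge1$, $\ \Phi(b)\le N^{16\kappa\log(2b)}$.*

*Proof:* We may assume $b\le N$. Let $q$ be the power of two with $b^2\le q<2b^2$, and color the items independently and uniformly with $q$ colors. A set of at most $b$ items is *colorful*, meaning that its colors are distinct, with probability at least $1/2$. Fix a coloring under which at least half of the exposed sets of size at most $b$ are colorful.

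Place the colors at the leaves of a complete binary tree. Given $c\in\mathcal C$, compute for every node and every attainable weight a cheapest colorful set that uses only colors below that node. At a leaf, the candidates are the empty set and singletons. At an internal node, they are unions of entries of the two children. Break ties by a fixed rule. There are at most $2\log(2b)$ levels, and each entry has at most $2N+1$ candidates.

Once the lower levels are fixed, a level is determined by the signs of $M\le q(2N+1)^3$ linear functions of $c$. On a space of dimension at most $\kappa$, these have at most $(2M+1)^\kappa\le N^{7\kappa}$ sign patterns. So at most $N^{14\kappa\log(2b)}$ root tables occur as $c$ varies. A colorful exposed set appears in the root table of its witness. The lemma follows since $2(2N+1)\le N^2$. ■

Put
$$\Lambda=\lceil\log N\rceil,\qquad G=2\Lambda+2,\qquad H=32\Lambda^3.$$
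Since $\kappa\le\Lambda$, we have
$$2^G>2N^2+1,\qquad \Phi(N)\le2^H. \tag{2.1}$$

Fix a witness $c$ for each exposed set $x$. Let $\sigma_e=-1$ for $e\in x$ and $\sigma_e=1$ otherwise. A nonnegative integer vector $u$ has *signed weight* $\sum_e\sigma_ew_eu_e$ and *signed cost* $\sum_e\sigma_ec_eu_e$. It is a *move* for $x$ if it is nonzero and has signed weight zero. A move is *improving* if its signed cost is at most zero.

No improving move has all entries in $\{0,1\}$, since $x$ is exposed. Improving moves with larger entries may exist, but the next lemma shows that few of them can be disjoint. The use of equal subset sums follows Eisenbrand and Shmonin [9]; here it reduces multiplicities rather than supports.

**Lemma 2.3** *Let $h\ge0$ be an integer with $2^h\le N$. An exposed set does not have $G^h$ improving moves with pairwise disjoint supports and entries at most $2^h$.*

*Proof:* The case $h=0$ was just noted. Let $h\ge1$, and let $u_1,\dots,u_G$ be such moves. We construct an improving move with entries at most $2^{h-1}$, supported in the union of their supports. Applying this to $G^{h-1}$ groups of $G$ moves proves the lemma by induction.

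Write $u_j=\alpha_j+\beta_j$, where $\alpha_j=\lceil u_j/2\rceil$ and $\beta_j=\lfloor u_j/2\rfloor$ coordinatewise. For $J\subseteq\{1,\dots,G\}$, let $\alpha_J$ and $\beta_J$ be the corresponding sums. The supports are disjoint, so the signed weight of $\beta_J$ is an integer in $[-N^2,N^2]$. By (2.1), it is the same for two distinct sets $J,J'$. After removing their intersection, they are disjoint and not both empty. Define
$$u'=\alpha_J+\beta_{J'},\qquad u''=\alpha_{J'}+\beta_J.$$

Both vectors have signed weight zero and entries at most $2^{h-1}$. Their sum is $\sum_{j\in J\cup J'}u_j$, which is an improving move. If one of them is zero, the other equals this sum. Otherwise both are moves, and one of them has signed cost at most zero. ■

Now fix $h\ge1$ with $2^h\le N$, and let $d=\lceil G/h\rceil\le G$. For each exposed $x$, choose a maximal family of improving moves with pairwise disjoint supports, each having entries at most $2^h$ and support of size at most $d$. The union $Z(x)$ of these supports is the *exceptional set* of $x$. By Lemma 2.3,
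$$|Z(x)|\le G^{h+1}. \tag{2.2}$$
By maximality, every improving move with entries at most $2^h$ and support of size at most $d$ meets $Z(x)$.

Recall that a family *shatters* a set if its members cut out all subsets of that set. Its *VC-dimension* is the largest size of a shattered set. In the language of [2], we treat $x$ as a partial concept, undefined on $Z(x)$.

**Lemma 2.4** *For every set $U$ of items, the family $\{x\cap U\mid x\text{ exposed},\ Z(x)\cap U=\emptyset\}$ has VC-dimension less than $(\kappa+1)d$.*

*Proof:* Suppose that $(\kappa+1)d$ items of $U$ are shattered, and split them into $\kappa+1$ groups of size $d$. Each group supports more than $2^{hd}\ge2^G$ vectors with entries in $\{0,\dots,2^h\}$, and their weights lie in $[-N^2,N^2]$. Taking a difference of two with equal weight, we obtain on group $i$ a nonzero integer vector $v_i$ with $w^Tv_i=0$ and $\|v_i\|_\infty\le2^h$.

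The $\kappa+1$ functions $c\mapsto c^Tv_i$ on $\mathcal C$ are linearly dependent. After replacing some $v_i$ by $-v_i$, there are $\theta_i\ge0$, not all zero, with
$$\sum_i\theta_i\,c^Tv_i=0\qquad\text{for all }c\in\mathcal C. \tag{2.3}$$

By shattering, some exposed $x$ with $Z(x)\cap U=\emptyset$ contains every item on which some $v_i$ is negative and omits every item on which some $v_i$ is positive. Let $c$ be its witness. The vector of absolute values of $v_i$ is a move for $x$ with signed cost $c^Tv_i$. It avoids $Z(x)$, so it is not improving. Hence $c^Tv_i>0$ for all $i$, contradicting (2.3). ■

The next lemma is a form of the Clarkson–Shor argument [6]. We derive it from the linear algebra proof of the Sauer–Shelah lemma [26].

**Lemma 2.5** *Let $\mathcal F$ be a family of subsets of $U$ with VC-dimension at most $D$. Let $U'$ contain each element of $U$ independently with probability $\pi$. Then the expected number of distinct traces $x\cap U'$, $x\in\mathcal F$, is at least $\pi^D|\mathcal F|$.*

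*Proof:* The monomials $\prod_{e\in S}x_e$ span the real functions on $\mathcal F$. If $|S|>D$, some 0-1 pattern on $S$ does not occur in $\mathcal F$. The indicator polynomial of that pattern vanishes on $\mathcal F$, which expresses the monomial of $S$ through monomials of lower degree.

Hence there is a basis of $|\mathcal F|$ monomials of degree at most $D$. Those with $S\subseteq U'$ are linearly independent functions of $x\cap U'$, so their number is at most the number of traces. Each basis monomial has $S\subseteq U'$ with probability at least $\pi^D$. ■

We now combine these lemmas. The first of the two samples below is used as in packing bounds for VC classes [15].

**Lemma 2.6** *If $(24HG)^4\le b\le N$, then*
$$\Phi(b)\le4\cdot2^{32\kappa G\log G}\cdot\Phi(H)\cdot\Phi(\sqrt b).$$

*Proof:* Take $h=\lfloor\log b/(4\log G)\rfloor$. Then $h\ge1$, $2^h\le N$ and $G^h\le b^{1/4}$. Also $h\ge\log b/(8\log G)$ and $d\le2G/h$. Therefore
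$$\sqrt b\ge24HG^{h+1},\qquad b^{(\kappa+1)d}\le2^{32\kappa G\log G}. \tag{2.4}$$

In an instance attaining $\Phi(b)$, let $\mathcal P$ be a maximal family of exposed sets of size at most $b$ whose pairwise Hamming distances exceed $\sqrt b$. By Lemma 2.1(3),
$$\Phi(b)\le|\mathcal P|\,\Phi(\sqrt b). \tag{2.5}$$
By (2.1), $|\mathcal P|\le2^H$.

Form $U$ by taking each item independently with probability $1/(8G^{h+1})$. By (2.2), a given $Z(x)$ meets $U$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the sets $x\in\mathcal P$ have $Z(x)\cap U=\emptyset$. By (2.4), two given members of $\mathcal P$ agree on $U$ with probability at most $e^{-3H}$. So some two agree with probability at most $2^{2H}e^{-3H}<1/2$. We can therefore fix $U$ such that
$$\mathcal F=\{x\cap U\mid x\in\mathcal P,\ Z(x)\cap U=\emptyset\}$$
has at least $|\mathcal P|/2$ members.

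Next form $U'\subseteq U$ by taking each item independently with probability $1/b$. By Lemma 2.1(2), $\mathcal F$ has at most $\Phi(H)$ traces on $U'$ of size at most $H$. A given member has a larger trace with probability at most $\binom{\lfloor b\rfloor}{H}b^{-H}\le1/H!\le2^{-H}$. So the expected number of traces is at most $\Phi(H)+1\le2\Phi(H)$.

Lemmas 2.4 and 2.5 give $|\mathcal F|\le2\,b^{(\kappa+1)d}\,\Phi(H)$. Together with (2.4) and (2.5), this proves the lemma. ■

**Theorem 2.7** *For all $w\in\mathbb Z^n$, $A\in\mathbb R^{k\times n}$ and integers $N\ge\max\{n,\|w\|_1,2^{k+1},16\}$,*
$$V(w,A)\le N^{O(k(\log\log N)^2)},$$
*where the implied constant is absolute. For rational $A$ and quasi-concave $g$ given by a comparison oracle, $g(Ax)$ can be minimized exactly over the 0-1 solutions of $w^Tx=W$, or of $w^Tx\le W$, in deterministic time $N^{O(k(\log\log N)^2)}|I|^{O(1)}$.*

*Proof:* Start from $b=N$ and apply Lemma 2.6 until $b<(24HG)^4$. This takes at most $\log\log N$ steps. By Lemma 2.2, each step contributes a factor $N^{O(k\log\log N)}$, and so does the final value $\Phi(b)$. Lemma 2.1(1) gives the vertex bound.

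The bound holds for every prefix of the items, so it bounds all lists of Algorithm $\mathcal A$. By Proposition 1.3, the best set in the final lists of the admissible weights is optimal. ■

## 3 Applications to 0-1 Problems

The theorem extends to any fixed number of linear constraints.

**Corollary 3.1** *Fix $k$ and $r$. Let $\mathcal S\subseteq\{0,1\}^n$ be defined by $r$ linear equations or inequalities with integer coefficients of absolute value at most $\Delta$, where $n\Delta\ge16$. Every linear image of $\operatorname{conv}\mathcal S$ in $\mathbb R^k$ has $(n\Delta)^{O((\log\log n\Delta)^2)}$ vertices. A quasi-concave function of rank at most $k$, given as in Theorem 2.7, can be minimized over $\mathcal S$ within this time bound times $|I|^{O(1)}$.*

*Proof:* Let $w$ be the sum of the constraint rows, with row $i$ multiplied by $(2n\Delta+1)^{i-1}$. Then $w^Tx$ determines all $r$ left-hand sides. So $\mathcal S$ is a union of sets $\mathcal S_W$, and $\|w\|_1\le(2n\Delta+1)^r$. Apply Theorem 2.7. ■

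In particular, this many solutions suffice for all parameter values in a parametric knapsack problem with a fixed number of parameters.

We next move the quasi-concave function into the constraint:
$$\max\{p^Tx\mid g(Ax)\le C,\ x\in\{0,1\}^n\}. \tag{3.1}$$
We round the profits, using the division into large and small items of Ibarra and Kim [16]. The data of the constraint are never rounded.

**Theorem 3.2** *Fix $k$. Suppose that $p>0$ and $A\ge0$, and that $g$ is nondecreasing and quasi-concave on $\mathbb R^k_+$ with $g(0)\le C$. Given an oracle for the test $g(y)\le C$ and $0<\epsilon\le1/16$, a feasible solution of (3.1) with profit at least $(1-\epsilon)\mathrm{OPT}$ can be found in deterministic time*
$$(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}\,|I|^{O(1)}.$$

*Proof:* Delete the items that are infeasible on their own, and assume that some remain. Then $p_{\max}\le\mathrm{OPT}\le np_{\max}$. By trying all values $R=2^ip_{\max}$ with $0\le i\le\log n$, we may assume $R\le\mathrm{OPT}<2R$.

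Let $\delta=\epsilon/3$. An item is *large* if $p_e>\delta R$, and *small* otherwise. A large item receives the weight $w_e=\lfloor p_e/(\delta^2R)\rfloor$, which lies between $1$ and $\delta^{-2}$.

Consider the hyperplanes $\lambda^T(a_e-a_{e'})=0$ and $\lambda^T(a_e/p_e-a_{e'}/p_{e'})=0$ in $\mathbb R^k$, omitting those with zero normal. Their $n^{O(k)}$ full-dimensional cells can be listed in polynomial time. Within a cell, the orders of the items by $\lambda^Ta_e$ and by $\lambda^Ta_e/p_e$ are fixed, with ties broken by index. For each cell, do the following.

1. For each weight, keep the first $\lfloor2\delta^{-2}\rfloor$ large items of that weight in the first order, or all of them if there are fewer.
2. Run Algorithm $\mathcal A$ on the kept items. Their total weight is at most $2\delta^{-6}$.
3. Combine each returned set with each prefix of the small items in the second order, and test feasibility.

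Return the most profitable feasible combination. Theorem 2.7 gives the running time.

Let $x^*$ be optimal, and let $W^*\le2\delta^{-2}$ be the weight of its large items. Let $Q$ be the shadow of all sets of large items of weight $W^*$. Let $Q'$ be the image under $A$ of all fractional selections of small items whose profit equals that of the small items of $x^*$. Since $Ax^*\in Q+Q'$, some vertex $y$ of $Q+Q'$ has $g(y)\le C$.

This vertex is the unique minimizer for an open set of vectors $\lambda$, so we can choose such a $\lambda$ inside a cell. Then $y=y_1+y_2$, where $y_1$ and $y_2$ are the unique minimizers over $Q$ and $Q'$.

A set of weight $W^*$ has at most $2\delta^{-2}$ items, so a cheapest one can be chosen among the kept items. Hence $y_1$ is a vertex of their shadow, and Step 2 returns a set of weight $W^*$ with image $y_1$. By the greedy rule, $y_2$ is the image of a prefix of the small items plus a fraction of one more item. Dropping that fraction preserves feasibility and loses profit at most $\delta R$. Rounding loses at most $2\delta R$, because $x^*$ has at most $2/\delta$ large items. The total loss is at most $\epsilon\,\mathrm{OPT}$. ■

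Taking $g(y_1,y_2)=y_1+z\sqrt{y_2}$ with rational $z>0$ gives the scheme for chance-constrained knapsack. Taking $g(y)=y_1\cdots y_k$ gives a scheme for a budget on a product of costs.

## 4 Lower Bounds

We construct planar shadows that lie above a parabola and touch it at points encoding the satisfying assignments of a formula. An assignment is written as a string of digits, and each item knows only a small fraction of the digits. The difficulty is to express the square of the encoded number as a sum over items.

### 4.1 Squaring with Few Products

Parameters in this section are independent of those in Section 2. Let $t$ be sufficiently large, and let $r_1<\dots<r_t\le t^2$ be the first $t$ odd primes. Put $h_0=1$, $h_u=r_1\cdots r_u$, and
$$h=h_t,\qquad D=\lceil10\sqrt{t\ln t}\,\rceil,\qquad m=\lfloor t/(14D)\rfloor,\qquad L=mh.$$
Let $P\equiv1\pmod{4h}$ be a prime.

Dvir and Liu [8] proved that Fourier matrices are not rigid. We need the following quantitative form. Its proof adapts the interpolation argument of Alman and Williams [1]. The factorization by the Chinese remainder theorem is also used in [8] and [25].

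**Lemma 4.1** *Let $1\le u\le t$, and let $\zeta\in\mathbb F_P$ have order $h_u$. The matrix $F=(\zeta^{ij})_{0\le i,j<h_u}$ equals $S+R$, where $R$ has rank at most $2h_ut^{-5}$ and $S$ has at most $t^{3D}$ nonzero entries in each row and column.*

*Proof:* Identify indices with their residues modulo $r_1,\dots,r_u$. Then $F=F_1\otimes\dots\otimes F_u$, where $F_j$ is a Fourier matrix of order $r_j$ and $F_j^4=r_j^2I$. By quadratic reciprocity, $r_j$ has a square root in $\mathbb F_P$. Let $\iota\in\mathbb F_P$ have order four. Then $F_j/\sqrt{r_j}$ is diagonalizable, with eigenvalues $\iota^e$ for $e\in\{0,1,2,3\}$.

Let $\Omega_j$ have the same eigenvectors, with eigenvalue $e$ in place of $\iota^e$. Let $\Omega$ be the sum over $j$ of $\Omega_j$ acting on the $j$th tensor factor. On a product eigenvector, $\Omega$ has eigenvalue $e_1+\dots+e_u$ and $F$ has eigenvalue $\iota^{e_1+\dots+e_u}\prod_j\sqrt{r_j}$.

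For a uniformly random member of the product eigenbasis, the integers $e_j$ are independent. By Hoeffding's inequality, their sum is more than $D/2$ from its mean with probability at most $2e^{-D^2/(18t)}\le2t^{-5}$. Choose a polynomial $\chi$ of degree at most $D$ with $\chi(e)=\iota^e\prod_j\sqrt{r_j}$ for all integers $e$ within $D/2$ of the mean. These integers are distinct modulo $P$.

Set $S=\chi(\Omega)$. Then $F-S$ has the stated rank. A nonzero entry of $S$ joins indices that differ in at most $D$ residues, and each index has at most $(tr_t)^D\le t^{3D}$ such partners. ■

Call $0,\dots,L-1$ *positions*, and divide them into $m$ consecutive *blocks* of length $h$. For $0\le\psi\le2L-2$, define
$$q_\psi(z)=\sum_{0\le j<\ell<L,\ \ j+\ell=\psi}z_jz_\ell .$$

**Lemma 4.2** *There are a directed graph on the positions, in which each position reaches at most $h$ positions including itself, and at most $2h$ linear forms $\Pi_\alpha$ over $\mathbb F_P$, such that for every $\psi$,*
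$$q_\psi(z)=\sum_{\ell\to j,\ \ j<\psi/2}\gamma_{\psi\ell j}\,z_\ell z_j+\sum_\alpha\Pi_\alpha(z)\,\Gamma_{\psi\alpha}(z) \tag{4.1}$$
*for some scalars $\gamma_{\psi\ell j}$ and linear forms $\Gamma_{\psi\alpha}$. All these data are computable in time $(PL)^{O(1)}$.*

*Proof:* For $0\le u<t$, a *$u$-interval* is a set of $h_u$ consecutive positions starting at a multiple of $h_u$. Two $u$-intervals are *near* if the difference of their starting points is congruent modulo $h$ to an integer of absolute value at most $2h_{u+1}$. For a $u$-interval $J$, let $z_J(\xi)=\sum_{0\le j<h_u}z_{\min J+j}\,\xi^j$. We pad its coefficient vector with zeros to length $h_{u+1}$, and use the decomposition $F=S+R$ of that order.

*The forms.* Take the $h$ sums $z_j+z_{h+j}+\dots+z_{(m-1)h+j}$ for $0\le j<h$. For every $u$ and every $u$-interval $J$, also take a basis of the span of the entries of $Rz_J$. The number of forms is at most $h+t\cdot2Lt^2t^{-5}\le2h$.

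*The graph.* Consider two near $u$-intervals in different blocks. Add an arc from offset $i$ of the later interval to offset $i'$ of the earlier one whenever some row of $S$ is nonzero in both columns $i$ and $i'$. Out-degrees are at most $t\cdot m(4t^2+1)\cdot t^{6D}\le t^{7D}$. A path has at most $m-1$ arcs, so a position reaches at most $t^{7Dm}\le t^{t/2}\le t!\le h$ positions.

*The identity.* Work modulo the ideal generated by the forms, and let $\tau=\lceil\psi/2\rceil$. Partition $[0,\tau)$ from the left, using as many $(t-1)$-intervals as possible, then $(t-2)$-intervals, and so on.

If $j$ lies in a $u$-interval of this partition with $u\le t-2$, then $\tau-j<h_{u+1}$. Its partner $\ell=\psi-j$ then satisfies $0<\ell-j<2h_{u+1}$. Any two $(t-1)$-intervals are near. It follows that $q_\psi$ is a sum of coefficients of products $z_J(\xi)z_{J'}(\xi)$, where $J\subseteq[0,\tau)$ and $J'$ is near $J$.

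If $J'$ lies in the same block as $J$, use the first $h$ forms to replace $z_{J'}$ by minus the sum of its translates in the other blocks. Every product now involves near intervals in different blocks, and the earlier of the two lies in $[0,\tau)$.

Such a product has degree less than $h_{u+1}$. So each of its coefficients is a linear combination of the values $(Fz_J)_i(Fz_{J'})_i$. Modulo the forms, these equal $(Sz_J)_i(Sz_{J'})_i$, whose monomials are all permitted in (4.1). By homogeneity, the multipliers $\Gamma_{\psi\alpha}$ can be taken linear.

The computation needs only linear algebra and exhaustive search for roots in $\mathbb F_P$. ■

### 4.2 Encoding a Formula

**Lemma 4.3** *Given a 3-CNF formula with sufficiently many variables $\nu$, there is $m=\Theta(\sqrt{\log\nu}/\log\log\nu)$ for which the following holds after adding at most $\nu$ unused variables. In time $2^{O(\nu/m)}$ one can construct a list of systems $(w,W,X,Y,Y_0)$ with $w\in\mathbb Z^n_{>0}$, $W\in\mathbb Z_{>0}$, $X,Y\in\mathbb Z^n_{\ge0}$ and $Y_0\in\mathbb Z_{\ge0}$, such that:*

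1. *$\|w\|_1$ and $W$ are at most $2^{O(\nu/m)}$, and all numbers have $O(\nu)$ bits.*
2. *In each system, every $x\in\mathcal S_W$ satisfies $Y^Tx-Y_0\ge(X^Tx)^2$.*
3. *The pairs of a system and an $x\in\mathcal S_W$ attaining equality correspond bijectively to the satisfying assignments. Different assignments give different values of $X^Tx$.*

*Proof:* Take the largest $t$ with $L^4\le\nu$. Since $\log L=\Theta(t\log t)$, the number $m$ has the stated order. Put
$$s=L^3,\qquad b=\lceil\nu/L\rceil\ge s,\qquad K=2^b.$$
Choose a prime $P\equiv1\pmod{4h}$ in $[K^3,2K^3]$. One exists by the Siegel–Walfisz theorem, since $4h\le\log K$, and exhaustive search finds it. Let $B=16sP$. Pad the formula to $Lb$ variables, and regard an assignment as $L$ digits in $\{0,\dots,K-1\}$. Note that $hb\le2\nu/m$.

*Items.* Number the ordered triples of positions by $i=0,\dots,s-1$. Let $\mathcal D_i$ be the set of positions reachable from triple $i$ in the graph of Lemma 4.2, so that $|\mathcal D_i|\le3h$. *Class* $i$ has one item $(i,y)$ for each assignment $y$ of digits to $\mathcal D_i$ that satisfies all clauses whose variables lie in those digits. There are at most $sK^{3h}$ items.

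For each position $\ell$, choose positive integers $\omega_{i\ell}$, one for each $i$ with $\ell\in\mathcal D_i$, that sum to $s$. For an item $(i,y)$, let $\tilde y\in\mathbb Z^L$ have entries $\omega_{i\ell}y_\ell$ on $\mathcal D_i$ and zeros elsewhere.

*Systems.* There is one system for each choice of integers $T_\alpha\in[0,sP)$ and $\beta_\psi\in[0,s^2)$. The number of choices is at most $(sP)^{2h}s^{4L}=2^{O(hb)}$. In a given system, let $\rho_\psi(i,y)\in[0,P)$ be the residue of
$$\sum_{\ell\in\mathcal D_i}\ \sum_{\ell\to j,\ j<\psi/2}\gamma_{\psi\ell j}\,\tilde y_\ell\,s\,y_j+\sum_\alpha T_\alpha\Gamma_{\psi\alpha}(\tilde y).$$
This is defined because $\mathcal D_i$ is closed under arcs. We require a solution to contain exactly $s$ items and to satisfy
$$\sum2^i=2^s-1,\qquad\sum\bigl(\Pi_\alpha(\tilde y)\bmod P\bigr)=T_\alpha,\qquad\sum\lfloor s\rho_\psi(i,y)/P\rfloor=\beta_\psi \tag{4.2}$$
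for all $\alpha$ and $\psi$, where the sums run over its items. The number $2^s-1$ is not a sum of fewer than $s$ powers of two. So the first equation forces exactly one item from each class.

To obtain a single equation, write the summands of (4.2) as the digits of a mixed-radix integer $w'_e$, with radices $s2^s$, $sP$ and $s^2$ for the three kinds of equation. Write the right-hand sides as $W'$ in the same way, and let $M=2^{O(hb)}$ be the product of all the radices. Adding at most $s$ of the $w'_e$ produces no carry and gives a sum below $M$. Hence, with $w_e=M+w'_e$ and $W=sM+W'$, the equation $w^Tx=W$ expresses exactly our requirements.

Finally, set
$$X_{(i,y)}=\sum_\ell B^{L-\ell}\tilde y_\ell,\qquad Y_0=2P\sum_\psi B^{2L-\psi}\lceil\beta_\psi/s\rceil,$$
$$Y_{(i,y)}=s\sum_{\ell\in\mathcal D_i}B^{2L-2\ell}\omega_{i\ell}y_\ell^2+2\sum_\psi B^{2L-\psi}\rho_\psi(i,y).$$
Part 1 and the time bound follow from the parameters.

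*The parabola.* Let $x\in\mathcal S_W$ consist of the items $(i,y^i)$, and put $z=\sum_i\tilde y^i$. Call a position *consistent* if all chosen items that assign it a digit assign the same digit. Define
$$v_\ell=s\sum_i\omega_{i\ell}(y^i_\ell)^2-z_\ell^2=\sum_{i<i'}\omega_{i\ell}\,\omega_{i'\ell}\,(y^i_\ell-y^{i'}_\ell)^2,$$
$$\hat q_\psi=\sum_i\rho_\psi(i,y^i)-P\lceil\beta_\psi/s\rceil,$$
where the sums for $v_\ell$ run over the classes that contain position $\ell$. Then $v_\ell=0$ if $\ell$ is consistent, and $v_\ell\ge1$ otherwise. Expanding the square gives
$$Y^Tx-Y_0-(X^Tx)^2=\sum_\ell B^{2L-2\ell}v_\ell+2\sum_\psi B^{2L-\psi}\bigl(\hat q_\psi-q_\psi(z)\bigr). \tag{4.3}$$
Here $q_\psi(z)$ is evaluated over the integers, and $0\le q_\psi(z)\le Ls^2K^2<P/s$. In particular, $|\hat q_\psi-q_\psi(z)|\le2sP$.

We claim that $\hat q_\psi=q_\psi(z)$ whenever all positions $j<\psi/2$ are consistent. For such $j$, we have $z_j=sy^i_j$ whenever $j\in\mathcal D_i$. Also $T_\alpha\equiv\Pi_\alpha(z)\pmod P$ by (4.2). So (4.1) gives
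$$\sum_i\rho_\psi(i,y^i)=q_\psi(z)+P\eta$$
for an integer $\eta$. Multiply by $s/P$ and round each of the $s$ summands down. Since $0\le sq_\psi(z)/P<1$, we get $s\eta-s<\beta_\psi\le s\eta$. Thus $\eta=\lceil\beta_\psi/s\rceil$, which proves the claim.

If all positions are consistent, (4.3) is zero. Otherwise let $\ell_0$ be the first inconsistent position. The claim applies to all $\psi\le2\ell_0$, so (4.3) is at least
$$B^{2L-2\ell_0}-8sP\,B^{2L-2\ell_0-1}>0.$$
This proves part 2, and shows that equality holds exactly when all positions are consistent.

Each clause lies within some triple of positions, so a consistent selection describes a satisfying assignment $y$. Conversely, such an assignment determines one item in each class. These items determine the $T_\alpha$, then the $\rho_\psi$, and then the $\beta_\psi$. So they form a solution in exactly one system. There $X^Tx=s\sum_\ell B^{L-\ell}y_\ell$, which determines $y$ because $B>K$. ■

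**Theorem 4.4** *Let $\varphi(N)=\sqrt{\log\log N}/\log\log\log N$.*

1. *For infinitely many $N$, there are positive integer weights with $\|w\|_1\le N$ and a planar shadow with $N^{\Omega(\varphi(N))}$ vertices.*
2. *Under ETH, no deterministic algorithm minimizes a product of two positive linear costs over $\mathcal S_W$ in time $N^{o(\varphi(N))}|I|^{O(1)}$.*
3. *Under ETH, for each of $g=y_1y_2$ and $g=y_1+\sqrt{y_2}$, no deterministic algorithm finds a feasible $(1-\epsilon)$-approximation for (3.1) in time $(n/\epsilon)^{o(\varphi(n/\epsilon))}|I|^{O(1)}$. In particular, neither problem has an FPTAS under ETH.*

*Proof:* In Lemma 4.3, take $N=2^{\Theta(\nu/m)}$ large enough to bound $\|w\|_1$, $2nW$ and the number of systems. Then $m=\Theta(\varphi(N))$, so $\nu=\Theta(\varphi(N)\log N)$.

For part 1, use the formula with no clauses, and let $A$ have rows $X$ and $Y$. Some system has at least $2^\nu/N$ distinct points on the parabola and no point below it. Each point on the parabola is then a vertex.

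For the other parts, fix a system and let
$$U=1+\|X\|_1+\|Y\|_1+Y_0,\qquad\theta=4UW.$$
Write $\xi=X^Tx$ and $\upsilon=Y^Tx-Y_0$. On $\mathcal S_W$ these are integers with $\xi^2\le\upsilon<U$.

We pass from the parabola to a product as Matsui does [19]. The vectors
$$a_\pm=\frac{2\theta^2-Y_0}{W}\,w+Y\pm2\theta X$$
are positive. On $\mathcal S_W$,
$$(a_+^Tx)(a_-^Tx)=4\theta^4+4\theta^2(\upsilon-\xi^2)+\upsilon^2.$$
This is at most $C=4\theta^4+\theta^2$ exactly when $\upsilon=\xi^2$. Running an algorithm as in part 2 on all systems would therefore decide satisfiability in time $2^{o(\nu)}$.

For part 3, use the profits $p=w$. If $w^Tx\ge W+1$, both factors above are at least $2\theta^2+1$, and their product exceeds $C$. So the optimum of (3.1) is at most $W$, and it equals $W$ exactly when some $x\in\mathcal S_W$ has $\upsilon=\xi^2$.

For the chance constraint, take the positive vectors and the capacity
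$$\mu=2\theta w-X,\qquad v=\frac{\theta^2-Y_0}{W}\,w+2\theta X+Y,\qquad C=2\theta W+\theta.$$
If $w^Tx\ge W+1$, then already $\mu^Tx>C$. On $\mathcal S_W$, the constraint $\mu^Tx+\sqrt{v^Tx}\le C$ reads
$$\sqrt{\theta^2+2\theta\xi+\upsilon}\le\theta+\xi,$$
which is equivalent to $\upsilon\le\xi^2$. So the same description of the optimum holds.

In both cases, an approximation with $\epsilon=1/(2W)$ decides whether the optimum is $W$. Since $n/\epsilon\le N$, an algorithm as in part 3 would decide satisfiability in time $2^{o(\nu)}$. ■

## 5 Conclusions

For fixed rank at least two, the shadows of 0-1 knapsack sets have $N^{(\log\log N)^{\Theta(1)}}$ vertices in the worst case. Under ETH, exact quasi-concave minimization has complexity of the same form, and so does approximation under a nondecreasing quasi-concave constraint, with $1/\epsilon$ in place of $N$. Knapsack sets thus lie strictly between spanning trees, whose shadows have polynomial size, and paths, whose planar shadows can have $n^{\Theta(\log n)}$ vertices.

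We have not determined the power of $\log\log N$, which lies between $1/2-o(1)$ and $2$. The upper bound pays a factor $N^{O(\log\log N)}$ at each of its $\log\log N$ steps, and it may be possible to share this cost between steps. The lower bound would improve with a sparser matrix $S$ in Lemma 4.1.
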